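# Small Eigenvalues Count Quadratically: Minimax Bounds for Linear Single- and Multi-Task Learning

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine, up to absolute constants, how many examples are needed to compete with large-margin linear classifiers which share a linear preprocessor. The answer is an explicit function of the spectrum of the total covariance operator, valid for every number of tasks, accuracy and noise level, and it contains no logarithms. Small eigenvalues enter through their squares, where the usual margin bounds charge their sum. Even for a single task this improves on the margin-adapted dimension, and on support vector machines, by an unbounded factor. It also shows that immunity to high-dimensional input noise, which has been regarded as a benefit of multi-task learning, requires only one task. The optimal learner treats the diagonal of the Gramian as unknown.

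**Keywords:** multi-task learning, margin bounds, minimax sample complexity, Gramian matrices

## 1. Introduction

A central aim of the theory of multi-task learning is to say when tasks are better learned together than apart (Baxter 2000, Ando and Zhang 2005). For linear classifiers with a common linear preprocessor, Maurer (2006) proposed to read the answer off the covariance operator of the inputs. His multi-task bound is almost unaffected by high-dimensional input noise, while the standard single-task bound deteriorates. This is a comparison of two upper bounds. In this paper we compute the minimax sample complexity on both sides, for every covariance spectrum, and arrive at a different picture.

An idealized situation shows what the known bounds miss. Suppose that every input is contaminated by a long noise vector, orthogonal to all signals and to all other noise vectors. Any labeling of the sample can then be realized with a large margin, so uniform margin bounds are vacuous. Yet the noise has changed only the diagonal of the Gramian. More generally, independent noise vectors $z,z'$ with covariance operator $\Sigma$ satisfy

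$$E\|z\|^2=\operatorname{tr}\Sigma,\qquad E\langle z,z'\rangle^2=\|\Sigma\|_{HS}^2 .$$

A learner which distrusts the diagonal may therefore hope to pay for the Hilbert-Schmidt norm of the noise covariance instead of its trace. We show that this is possible without any model separating signal from noise, and with no assumption beyond finite second moments.

Let $(X^l,Y^l)$, $l=1,\dots,m$, be $m$ tasks with labels in $\{-1,1\}$ and inputs in a real, separable, infinite-dimensional Hilbert space $H$, with $E\|X^l\|^2<\infty$. The learner receives $n$ independent examples of each task and returns classifiers $\mathbf h=(h^1,\dots,h^m)$. Their average error is

$$\operatorname{er}(\mathbf h)=\frac1m\sum_l\Pr\{h^l(X^l)\ne Y^l\}.$$

Fix $\rho>0$ and $d\in\{1,2,\dots,\infty\}$. We compare $\operatorname{er}(\mathbf h)$ to the best margin error

$$\operatorname{er}^*=\inf_{T,v_1,\dots,v_m}\ \frac1m\sum_l\Pr\left\{Y^l\langle TX^l,v_l\rangle<1\right\},$$

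where $\|T\|_{HS}\le\rho$, $\operatorname{rank}T\le d$ and $\|v_l\|\le1$. Thus $\rho$ stands for the ratio $\|T\|_{HS}/\gamma$ in Maurer's bound, and $d=\infty$ gives his class of preprocessors. For $m=1$ we obtain ordinary linear classification with margin $\gamma=1/\rho$.

Let $\lambda_1\ge\lambda_2\ge\dots$ be the eigenvalues of the *total covariance operator* $C$, defined by $\langle Cx,x\rangle=\frac1m\sum_lE\langle X^l,x\rangle^2$. For a noise level $L\in[0,1]$ and an accuracy $\varepsilon\in(0,1]$ put

$$a_j=\rho^2\lambda_j,\qquad \tau=\max\{L,\varepsilon\},\qquad \bar d=\min\{d,m\},$$

and

$$\Gamma=\max_{1\le k\le\bar d}\min\{k\tau,\,a_k\},\qquad \Lambda=\sum_j\min\left\{\bar d\tau,\ a_j,\ \frac{a_j^2}{\varepsilon}\right\},\qquad n(\varepsilon)=\frac1{\varepsilon^2}\left(\Gamma+\frac\Lambda m\right). \tag{1}$$

The letter $c$ denotes positive absolute constants whose value may change between occurrences.

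**Theorem 1** *There is a learning algorithm, using $\rho,d,L,\varepsilon$ but no knowledge of $C$, such that for every multi-task problem with $\operatorname{er}^*\le L$ and every $n\ge n(\varepsilon)$,*

$$E[\operatorname{er}(\mathbf h)]\le \operatorname{er}^*+c\,\varepsilon .$$

**Theorem 2** *Let $d\ge2$, and let $(\lambda_j)$ be any nonnegative, nonincreasing, summable sequence with $\rho^2\lambda_2\ge4$. If $n\le n(\varepsilon)$, then for every learning algorithm there is a multi-task problem with $\operatorname{er}^*\le L$, whose total covariance has $j$-th eigenvalue at most $\lambda_j$ for all $j$, and for which*

$$E[\operatorname{er}(\mathbf h)]\ge \operatorname{er}^*+\varepsilon/c .$$

*Its inputs can be taken to satisfy $\|X^l\|^2\le c\,\varepsilon^{-1}\sum_j\lambda_j$.*

For $t\in(0,1)$ we have $t^{-1}n(\varepsilon)\le n(t\varepsilon)\le t^{-3}n(\varepsilon)$. So, for all $\varepsilon$ below an absolute constant, $n(\varepsilon)$ is the minimax sample complexity up to absolute constants. The hypothesis on $\lambda_2$ asks only that two directions have variance on the scale of the squared margin. Some such condition is needed, since Markov's inequality gives $\operatorname{er}^*\ge1-a_1$.

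In (1), $\Gamma$ is the cost of a task-specific classifier and $\Lambda$ is the shared cost of the preprocessor. Each eigenvalue contributes to $\Lambda$ in one of three ways: large ones are counted, intermediate ones are summed, and small ones are squared.

For inputs in the unit ball, the bound of Maurer (2006) corresponds to $\rho^2(\|C\|_{HS}+1/m)/\varepsilon^2$ examples per task. Maurer and Pontil (2013) obtain $\rho^2(\|C\|_\infty+\ln(nm)/m)/\varepsilon^2$. Both expressions dominate (1), up to a constant, because $\Gamma\le\rho^2\|C\|_\infty$ and $\Lambda\le\rho^2\operatorname{tr}C$. The counting of large eigenvalues is familiar from dimension bounds (Baxter 2000, Aliakbarpour et al. 2024) and from local Rademacher bounds (Yousefi et al. 2018). The latter still charge the sum of the remaining eigenvalues.

The case of one task is of particular interest. Whenever $a_1\ge\varepsilon$, formula (1) agrees within a factor of two with

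$$\frac1{\varepsilon^2}\sum_j\min\left\{\tau,\ \frac{\lambda_j}{\gamma^2},\ \frac{\lambda_j^2}{\gamma^4\varepsilon}\right\}. \tag{2}$$

In particular an excess error of $c\,(\|C\|_{HS}^2/(\gamma^4n))^{1/3}$ is attainable however long the inputs are. The closest earlier result is due to Sabato, Srebro and Tishby (2013). Their margin-adapted dimension is of order $\sum_j\min\{1,\lambda_j/\gamma^2\}$, and they prove that it is tight for margin-error minimization under sub-Gaussian product distributions. At fixed accuracy, (2) says that the right quantity for general algorithms is $\sum_j\min\{1,\lambda_j/\gamma^2\}^2$. This can stay bounded while the margin-adapted dimension tends to infinity.

The underlying idea has precedents in special models. Adjusting a diagonal is classical in factor analysis. It is used in the study of noisy kernel matrices and in spectral clustering (El Karoui 2010, Abbe, Fan and Wang 2022), and it appears as negative regularization in ridge regression (Tsigler and Bartlett 2023). The Hilbert-Schmidt norm of the noise covariance is known to govern the clustering of sub-Gaussian mixtures (Giraud and Verzelen 2018). The power $\gamma^{-4}$ arises in the landmark construction of Balcan, Blum and Srebro (2008), which also avoids the diagonal.

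Our results concern sample size and expected error. The algorithm of Theorem 1 does not run in polynomial time, and its output need not be linear. Theorem 2 describes what the spectrum alone can guarantee. Further information, such as a radius smaller than the one stated there, may help.

Section 2 attaches a function class to every Gramian. Section 3 proves the main probabilistic tool, a bound on the off-diagonal part of a random Gramian. Section 4 describes the algorithm and section 5 bounds the complexity of the class which it selects. Theorems 1 and 2 are proved in section 6, and section 7 returns to learning from noisy inputs. The appendix contains two proofs which adapt known arguments, and a table of notation.

## 2. Gramians and Their Function Classes

We write $Q_x$ for the operator $z\mapsto\langle z,x\rangle x$, and $A\preceq B$ if $B-A$ is positive semidefinite. Multiplying all inputs by $\rho$, **we assume until the end of section 6 that $\rho=1$**, so that $\lambda_j=a_j$.

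The preprocessor $T$ may take values in any Hilbert space. By polar decomposition one obtains the same classifiers from symmetric operators on $H$. Projecting onto the span of the $v_l$, we may also assume that $T$ takes values in $\mathbb R^{\bar d}$.

Let $\mathcal I=\{1,\dots,m\}\times\{1,\dots,n\}$ index the $N=mn$ examples, and let $l(p)$ be the task of $p\in\mathcal I$. The entries of a diagonal matrix $D$ are written $D_p$.

**Definition 3** *Let $G$ be a positive semidefinite matrix indexed by $\mathcal I$, and choose vectors with $\langle x_p,x_r\rangle=G_{pr}$. Then $\mathcal F(G)$ is the set of all $f\in\mathbb R^{\mathcal I}$ of the form*

$$f_p=\langle Tx_p,v_{l(p)}\rangle,\qquad \|T\|_{HS}\le1,\quad\operatorname{rank}T\le d,\quad\|v_l\|\le1 .$$

This set does not depend on the choice of the $x_p$. Taking the columns of $G^{1/2}$ shows that it is compact and varies continuously with $G$.

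**Lemma 4**

*(i) If $G,G_1,G_2\succeq0$ and $G\preceq G_1+G_2$, then $\mathcal F(G)\subseteq\mathcal F(G_1)+\mathcal F(G_2)$.*

*(ii) If $D\succeq0$ is diagonal, every $f\in\mathcal F(D)$ has the form $f_p=\sqrt{D_p}\,t_p$ with $\sum_pt_p^2\le1$.*

*(iii) If $\operatorname{rank}G\le\kappa$, then $\mathcal F(G)$ lies in the image of a polynomial map of degree at most two on $\mathbb R^q$, where $q=\min\{\bar d,\kappa\}(m+\kappa)$.*

**Proof** (i) Let $x_p,x_p^1,x_p^2$ represent the three matrices. The hypothesis says that $x_p^1\oplus x_p^2\mapsto x_p$ extends to a linear contraction $R$. The restrictions $T_1,T_2$ of $TR$ to the two summands satisfy the same constraints as $T$, and $Tx_p=T_1x_p^1+T_2x_p^2$.

(ii) Take $x_p=\sqrt{D_p}\,e_p$ with orthonormal $e_p$. Then $t_p=\langle Te_p,v_{l(p)}\rangle$ satisfies $\sum_pt_p^2\le\|T\|_{HS}^2$.

(iii) Take $x_p\in\mathbb R^\kappa$. We may then take the range of $T$, and the $v_l$, in a space of dimension $\min\{\bar d,\kappa\}$. Each $f_p$ is bilinear in the entries of $T$ and the $v_l$. ■

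## 3. Gramians of Independent Random Vectors

In this section $z_1,z_2,\dots$ is a finite sequence of independent random vectors with finite second moments. They need not be centered or identically distributed. We put $\Sigma_p=E[Q_{z_p}]$ and $\Sigma=\sum_p\Sigma_p$, and we fix $s>0$ with $\Sigma\preceq sI$.

The norm of $\sum_pQ_{z_p}$ can be much larger than $s$, but shrinking the summands repairs this at a small expected cost. The proof uses the barrier method of Batson, Spielman and Srivastava (2012), in a sequential form close to that of Cohen, Musco and Pachocki (2016).

**Lemma 5** *There are functions $\delta_p\ge0$ of the sequence $(z_p)$ such that*

$$\sum_p\frac{Q_{z_p}}{1+\delta_p}\preceq2sI\qquad\text{and}\qquad E\sum_p\delta_p\le\frac{\operatorname{tr}\Sigma}{s}.$$

**Proof** Set $M_0=sI$ and, recursively,

$$A_p=M_{p-1}+\Sigma_p,\qquad\delta_p=\langle A_p^{-1}z_p,z_p\rangle,\qquad M_p=A_p-\frac{Q_{z_p}}{1+\delta_p}.$$

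The Sherman-Morrison formula gives $M_p^{-1}=A_p^{-1}+A_p^{-1}Q_{z_p}A_p^{-1}$. By induction all $M_p$ and $A_p$ are positive and invertible. Positivity of the last $M_p$ bounds the weighted sum by $sI+\Sigma$, which proves the first claim.

The operator $A_p$ depends only on $z_1,\dots,z_{p-1}$. Therefore

$$E[M_p^{-1}\mid z_1,\dots,z_{p-1}]=A_p^{-1}+A_p^{-1}\Sigma_pA_p^{-1}\preceq(A_p-\Sigma_p)^{-1}=M_{p-1}^{-1},$$

where we used $I+B\preceq(I-B)^{-1}$ for $B=A_p^{-1/2}\Sigma_pA_p^{-1/2}$. It follows that $E[A_p^{-1}]\preceq E[M_{p-1}^{-1}]\preceq I/s$. Hence $E\delta_p=E\operatorname{tr}(A_p^{-1}\Sigma_p)\le\operatorname{tr}\Sigma_p/s$. ■

Once the diagonal of the Gramian is removed, two applications of the lemma replace the trace by the squared Hilbert-Schmidt norm.

**Theorem 6** *Let $G^\circ$ have entries $\langle z_p,z_r\rangle$ for $p\ne r$ and zeros on the diagonal. There is a random diagonal matrix $\Delta\succeq0$ such that*

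$$-(4sI+\Delta)\preceq G^\circ\preceq4sI+\Delta\qquad\text{and}\qquad E\operatorname{tr}\Delta\le\frac{6\|\Sigma\|_{HS}^2}{s}.$$

**Proof** Fix a set $J$ of indices. The covariances of the vectors $\Sigma^{1/2}z_p$, $p\in J$, sum to at most $\Sigma^2\preceq s^2I$. Lemma 5 provides $\delta_p$, $p\in J$, such that

$$R=\sum_{p\in J}\frac{Q_{z_p}}{1+\delta_p}\quad\text{satisfies}\quad\Sigma^{1/2}R\,\Sigma^{1/2}\preceq2s^2I,\qquad E\sum_{p\in J}\delta_p\le\frac{\|\Sigma\|_{HS}^2}{s^2}.$$

Then also $R^{1/2}\Sigma R^{1/2}\preceq2s^2I$. Condition on $(z_p)_{p\in J}$ and apply Lemma 5 to the vectors $R^{1/2}z_r$, $r\notin J$. We obtain $\delta_r$, $r\notin J$, such that

$$R'=\sum_{r\notin J}\frac{Q_{z_r}}{1+\delta_r}\quad\text{satisfies}\quad R^{1/2}R'R^{1/2}\preceq4s^2I,\qquad E\sum_{r\notin J}\delta_r\le\frac{E\operatorname{tr}(R\Sigma)}{2s^2}\le\frac{\|\Sigma\|_{HS}^2}{2s^2}.$$

The $J\times J^c$ matrix with entries $\langle z_p,z_r\rangle/\sqrt{(1+\delta_p)(1+\delta_r)}$ has operator norm $\|R^{1/2}R'R^{1/2}\|_\infty^{1/2}\le2s$. By the inequality of arithmetic and geometric means, every real vector $\alpha$ satisfies

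$$\Big|\sum_{p\in J,\,r\notin J}\alpha_p\alpha_r\langle z_p,z_r\rangle\Big|\le s\sum_p(1+\delta_p)\alpha_p^2 .$$

Now average over all sets $J$, as in the usual decoupling argument. The sum on the left averages to $\frac14\langle G^\circ\alpha,\alpha\rangle$. The theorem follows with $\Delta_p$ equal to $4s$ times the average of $\delta_p$ over $J$. ■

## 4. Multi-Task Problems and a General Bound

The training sample is a family $(X_p,Y_p)_{p\in\mathcal I}$ of independent pairs, where $(X_p,Y_p)$ is drawn from task $l(p)$. Learning algorithms may be randomized. Ours is built from a *leave-one-out rule*, that is, a rule which predicts each coordinate of a vector $y\in\{-1,1\}^{\mathcal I}$ from its other coordinates.

**Definition 7** *Let $\sigma_p$ be independent uniform signs and $\xi_p$ independent standard normal variables. For $\mathcal G\subseteq\mathbb R^{\mathcal I}$, $S\subseteq\mathcal I$ and $\eta>0$ put*

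$$\mathcal R_S(\mathcal G)=E\sup_{g\in\mathcal G}\sum_{p\in S}\sigma_pg_p,\qquad W(\mathcal G)=E\sup_{g\in\mathcal G}\sum_{p\in\mathcal I}\xi_pg_p,\qquad V_\eta(\mathcal G)=\max_{S\subseteq\mathcal I}\big(\mathcal R_S(\mathcal G)-\eta|S|\big).$$

The next theorem is a real-valued variant of Lemma 2.1 of Mathiasen, Qian and Zhivotovskiy (2026), combined with Hall's theorem. Their argument applies almost unchanged and is given in the appendix.

**Theorem 8** *Let $\mathcal G\subseteq[-1,1]^{\mathcal I}$ be nonempty and compact, and let $0<\eta\le1/4$. There is a leave-one-out rule which makes, on every $y$, at most*

$$(1+4\eta)\big(\ell(\mathcal G,y)+V_\eta(\mathcal G)\big)+1$$

*mistakes, where $\ell(\mathcal G,y)=\min_{g\in\mathcal G}\sum_p(1-y_pg_p)/2$.*

From now on we fix

$$u=N\varepsilon,\qquad\eta=\frac{\varepsilon}{4\tau},\qquad\psi(t)=\max\{-1,\min\{1,2t\}\}.$$

We apply $\psi$ to vectors coordinatewise and abbreviate $V(G)=V_\eta(\psi(\mathcal F(G)))$.

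**Definition 9** *A matrix $G\succeq0$ is a reduction of the Gramian $K$ if there is a diagonal matrix $D$ with*

$$0\preceq K-D\preceq G+8uI .$$

Given $N$ inputs with Gramian $K$, we select a reduction $\hat G$ for which $V(\hat G)$ is within $1$ of its infimum over all reductions. We then use the rule of Theorem 8 for the class $\hat{\mathcal G}=\psi(\mathcal F(\hat G))$. No labels enter the selection. Since $V$ is continuous and every matrix above a reduction is a reduction, $\hat G$ can be chosen measurably from a fixed list of rational matrices.

To classify a new input $x$ of task $l$, the algorithm chooses $i\le n$ uniformly at random and substitutes $x$ for the input at position $(l,i)$. It carries out the selection for these $N$ inputs and returns the prediction for position $(l,i)$. The substitution of a test example does not change the law of the sample. So $N\,E[\operatorname{er}(\mathbf h)]$ is the expected number of leave-one-out mistakes, and Theorem 8 gives

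$$N\,E[\operatorname{er}(\mathbf h)]\le\Big(1+\frac\varepsilon\tau\Big)\Big(E\,\ell(\hat{\mathcal G},Y)+E\,V(\hat G)\Big)+1, \tag{3}$$

where $Y=(Y_p)$. It remains to show that some reduction has small complexity, and that every reduction retains the good classifiers.

## 5. The Rademacher Complexity of Reduced Gramians

We begin with two general estimates. The first starts from the same Hilbert-Schmidt inequality as Lemma 5 of Maurer (2006).

**Lemma 10** *Let $G$ be the Gramian of independent random vectors $(x_p)_{p\in\mathcal I}$ with finite second moments and $\Sigma=\sum_pE[Q_{x_p}]\preceq sI$. Then $E\,W(\mathcal F(G))\le\sqrt{2(ms+\operatorname{tr}\Sigma)}$.*

**Proof** The $m$ vectors $z_l=\sum_{p:\,l(p)=l}\xi_px_p$ are independent, and their covariances sum to $\Sigma$. By Lemma 5 their Gramian is at most $2s\operatorname{diag}(1+\delta_l)$. The Cauchy-Schwarz inequality for Hilbert-Schmidt operators gives, for all admissible $T$ and $v_l$,

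$$\Big(\sum_l\langle Tz_l,v_l\rangle\Big)^2\le\sum_{l,r}\langle z_l,z_r\rangle\langle v_l,v_r\rangle\le2s\sum_l(1+\delta_l).$$

The second step uses that the Gramian of the $v_l$ is positive semidefinite with diagonal at most $1$. The right side has expectation at most $2(ms+\operatorname{tr}\Sigma)$, and Jensen's inequality completes the proof. ■

The second estimate combines a parametric class with a class of small Gaussian width. Sabato, Srebro and Tishby (2013) use such a decomposition with a logarithmic loss. Generic chaining avoids the loss, as shown in the appendix.

**Lemma 11** *Let $\mathcal F_1\subseteq\mathbb R^{\mathcal I}$ lie in the image of a polynomial map of degree at most two on $\mathbb R^q$, and let $\mathcal F_2\subseteq\mathbb R^{\mathcal I}$ be bounded. Then for every $S$,*

$$\mathcal R_S\big(\psi(\mathcal F_1+\mathcal F_2)\big)\le c\Big(\sqrt{q|S|}+W(\mathcal F_2)\Big).$$

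Assume now that $a_1>\varepsilon$ and $n\ge n(\varepsilon)$. Then

$$\varepsilon\le\Gamma\le\bar d\tau\qquad\text{and}\qquad m\Gamma+\Lambda\le N\varepsilon^2. \tag{4}$$

Let $P_1,P_2,P_3$ be the spectral projections of $C$ for the intervals $(\Gamma,\infty)$, $(\varepsilon,\Gamma]$ and $[0,\varepsilon]$. Let $K_i$ be the Gramian of $(P_iX_p)_p$, so that $K=K_1+K_2+K_3$. These objects are used only in the analysis.

An eigenvalue $a_j$ in the three intervals contributes to $\Lambda$ at least $\Gamma$, exactly $a_j$, and exactly $a_j^2/\varepsilon$, respectively. With $\kappa=\operatorname{rank}P_1$ we obtain

$$\kappa\Gamma\le\Lambda,\qquad\operatorname{tr}(P_2C)\le\Lambda,\qquad\|P_3C\|_{HS}^2\le\varepsilon\Lambda,\qquad1\le\operatorname{rank}(P_1+P_2)\le\frac\Lambda\varepsilon\le u. \tag{5}$$

Apply Theorem 6 to the vectors $P_3X_p$. Here $\Sigma=NP_3C\preceq uI$ and $\|\Sigma\|_{HS}^2\le N^2\varepsilon\Lambda\le u^3$. Let $D^0$ be the diagonal part of $K_3$ and put $D^\pm=D^0\pm(4uI+\Delta)$. Then

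$$K_1+K_2+D^-\preceq K\preceq K_1+K_2+D^+,\qquad E\operatorname{tr}\Delta\le6u^2. \tag{6}$$

**Theorem 12** *If $a_1>\varepsilon$ and $n\ge n(\varepsilon)$, then $E\,V(\hat G)\le cu$.*

**Proof** By (6), the matrix $G=K_1+K_2+2\Delta$ is a reduction of $K$, with $D=D^-$. Since $V(\hat G)\le V(G)+1$ and $u\ge1$, it suffices to bound $E\,V(G)$. By Lemma 4 (i),

$$\mathcal F(G)\subseteq\mathcal F(K_1)+\mathcal F_2,\qquad\text{where }\mathcal F_2=\mathcal F(K_2)+\mathcal F(2\Delta).$$

Let $k=\min\{\bar d,\kappa\}$. If $k\ge1$, then $a_k>\Gamma\ge\min\{k\tau,a_k\}$, which forces $k\tau\le\Gamma$. The number $q=k(m+\kappa)$ of parameters in Lemma 4 (iii) therefore satisfies

$$q\tau\le(m+\kappa)\Gamma\le m\Gamma+\Lambda\le N\varepsilon^2 .$$

Lemma 10 with $s=N\Gamma$ gives $E\,W(\mathcal F(K_2))\le\sqrt{2N(m\Gamma+\Lambda)}\le\sqrt2\,u$. Lemma 4 (ii) and (6) give $E\,W(\mathcal F(2\Delta))\le E\sqrt{2\operatorname{tr}\Delta}\le\sqrt{12}\,u$. Finally, by Lemma 11,

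$$V(G)\le\max_{t\ge0}\big(c\sqrt{qt}-\eta t\big)+cW(\mathcal F_2)=\frac{c^2q\tau}{\varepsilon}+cW(\mathcal F_2)\le c^2u+cW(\mathcal F_2).$$

Taking expectations proves the theorem. ■

## 6. Minimax Bounds for Linear Multi-Task Learning

The algorithm might subtract too much from the diagonal and so destroy the signal. The condition $K-D\succeq0$ ensures that this happens at only a few points.

**Lemma 13** *If $a_1>\varepsilon$ and $n\ge n(\varepsilon)$, then $E\,\ell(\hat{\mathcal G},Y)\le N\operatorname{er}^*+311u$.*

**Proof** Let $\hat D$ be a diagonal matrix for $\hat G$ as in Definition 9. From $\hat D\preceq K$ and (6) we get

$$\hat D-D^+\preceq K_1+K_2 .$$

The right side has rank at most $u$. So the diagonal matrix on the left has at most $u$ positive entries, for otherwise some nonzero vector supported on these entries would lie in the kernel of $K_1+K_2$. Let $B$ be the set of $p$ with $\hat D_p>D_p^+$ or $\Delta_p>u$. Then $|B|\le u+\operatorname{tr}\Delta/u$, which has expectation at most $7u$.

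Using (6) again,

$$K_1+K_2\preceq K-D^-\preceq\hat G+(8uI+\hat D-D^-).$$

For $p\notin B$, the $p$-th entry of the diagonal matrix in parentheses is at most $8u+D_p^+-D_p^-\le18u$. Replace its negative entries by zero and apply Lemma 4 (i) and (ii). Every member of $\mathcal F(K_1+K_2)$ can then be written as $\hat f+f'$, where $\hat f\in\mathcal F(\hat G)$ and $\sum_{p\notin B}(f'_p)^2\le18u$.

Fix admissible $T,v_1,\dots,v_m$. We conclude that

$$\langle TX_p,v_{l(p)}\rangle=\hat f_p+f'_p+f''_p,\qquad f''_p=\langle TP_3X_p,v_{l(p)}\rangle,$$

with $\hat f,f'$ as above and $E\sum_p(f''_p)^2\le N\operatorname{tr}(TP_3CT^*)\le u$. If $Y_p\langle TX_p,v_{l(p)}\rangle\ge1$ and $|f'_p|,|f''_p|\le1/4$, then $\psi(\hat f_p)=Y_p$. The expected number of indices where $|f'_p|$ or $|f''_p|$ exceeds $1/4$ is at most $7u+16\cdot18u+16u=311u$. Each index contributes at most $1$ to the loss, and taking the infimum over $T$ and the $v_l$ proves the lemma. ■

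**Proof of Theorem 1** If $a_1\le\varepsilon$, then $\operatorname{er}^*\ge1-\varepsilon$ and there is nothing to prove. Otherwise insert Theorem 12 and Lemma 13 in (3). Since $u\ge1$,

$$E[\operatorname{er}(\mathbf h)]\le\Big(1+\frac\varepsilon\tau\Big)(\operatorname{er}^*+c\varepsilon)+\varepsilon .$$

The theorem follows from $\operatorname{er}^*\le\tau$ and $\varepsilon\le\tau$. ■

A learner who knew $C$ could use $K_1+K_2$ in place of $\hat G$, and the eigenvalues below $\varepsilon$ would then cost nothing. Their squares in (1) are the price of not knowing the covariance operator.

We turn to the lower bound. Let $e_0,e_1,\dots$ be orthonormal in $H$, and put

$$b_j=a_{j+1}/4,\qquad d'=\min\{d-1,m\}.$$

The hypotheses of Theorem 2 give $b_1\ge1$ and $d'\ge1$. A *partial problem* assigns to each task a measure of mass at most $1$ on $e_0^\perp\times\{-1,1\}$, such that the $j$-th eigenvalue of the total covariance is at most $b_j$ for all $j$.

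We *complete* a partial problem by doubling its inputs and placing the missing mass of each task at $(2e_0,1)$. The eigenvalues of the completed problem are bounded by the $a_j$. Suppose that $T$ acts on $e_0^\perp$ with $\|T\|_{HS}\le1$ and rank at most $d'$, and that $\|v_l\|\le1$. Then $(Q_{e_0}\oplus T)/\sqrt2$ and $(e_0\oplus v_l)/\sqrt2$ are admissible for the completed problem. They produce the value $1$ at $2e_0$ and the value $\langle Tx,v_l\rangle$ at $2x$. It is therefore enough to construct partial problems.

Three of our four constructions use Assouad's method (see Tsybakov 2009) in the following form.

**Lemma 14** *Suppose that the input measures of a partial problem are supported on finitely many pairs (task, input), partitioned into cells $t$ with task-averaged masses $\pi_t$. Suppose that for every choice of signs $\sigma_t$ there are $T$ and $v_l$, with $\|T\|_{HS}\le1$, $\operatorname{rank}T\le d'$ and $\|v_l\|\le1$, such that $\langle Tx,v_l\rangle=\sigma_t$ for all $(l,x)$ in cell $t$. Let $\beta_t\in[\varepsilon/\tau,1]$ satisfy*

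$$\sum_t\pi_t\le\tau,\qquad\sum_t\pi_t\beta_t\ge\frac\varepsilon2,\qquad N\pi_t\beta_t^2\le204\ \text{ for all }t .$$

*Then every algorithm has $E[\operatorname{er}(\mathbf h)]\ge\operatorname{er}^*+\varepsilon/c$ on the completion of a partial problem with the same inputs and with $\operatorname{er}^*\le L$.*

**Proof** Divide all masses by $408$, and write $\pi'_t=\pi_t/408$. Give the points of cell $t$ the label $\sigma_t$ with probability $(1+\beta_t)/2$. In the completed problem $\operatorname{er}^*$ equals the Bayes error $\sum_t\pi_t'(1-\beta_t)/2$, which is at most $(\tau-\varepsilon)/2\le L$.

If one sign $\sigma_t$ is flipped, the Hellinger affinity between the two laws of the sample is at least $1-N\pi'_t\beta_t^2\ge1/2$. By Le Cam's inequality, the two error probabilities of any test between them sum to at least half the squared affinity. For uniformly random $\sigma$, the prediction at any point of cell $t$ thus differs from $\sigma_t$ with probability at least $1/16$. The expected excess error, averaged over $\sigma$, is at least $\sum_t\pi'_t\beta_t/16\ge\varepsilon/c$. ■

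**Proof of Theorem 2** Define $\Gamma'$ and $\Lambda'$ as in (1), with $b_j$ and $d'$ in place of $a_j$ and $\bar d$. Since $b_1\ge1$ and $\bar d\le d'+1$,

$$\Gamma'\ge\tau,\qquad\Gamma\le4\Gamma',\qquad\Lambda\le\bar d\tau+16\Lambda'\le m\Gamma'+16\Lambda' .$$

Split $\Lambda'=\Lambda_1+\Lambda_2+\Lambda_3$ according to whether $b_j\ge\tau$, $\varepsilon\le b_j<\tau$ or $b_j<\varepsilon$. Let $\Xi=\max\{2m\Gamma',\Lambda_1,\Lambda_2,\Lambda_3\}$. From $n\le n(\varepsilon)$ we get

$$N\varepsilon^2\le5m\Gamma'+16\Lambda'\le51\,\Xi,\qquad\Xi\ge2m\tau. \tag{7}$$

*Case 1: $\Xi=2m\Gamma'$.* Let $k\le d'$ be the largest integer with $b_k\ge k\tau$. Then $k\ge1$ and $\Gamma'\le(k+1)\tau\le2k\tau$. Give each task mass $\tau/k$ at each of the points $ke_1,\dots,ke_k$. The $k$ nonzero eigenvalues of the covariance equal $k\tau\le b_k$.

Each pair $(l,ke_j)$ is a cell, with $\pi_t=\tau/(km)$ and $\beta_t=\varepsilon/\tau$. The signs $\sigma_{lj}$ are realized by $T=k^{-1/2}\sum_{j=1}^kQ_{e_j}$ and $v_l=k^{-1/2}\sum_j\sigma_{lj}e_j$. By (7), $N\pi_t\beta_t^2=N\varepsilon^2/(km\tau)\le204$, so Lemma 14 applies.

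*Case 2: $\Xi=\Lambda_1$.* For $b_j\ge\tau$ let $d_j=\lfloor\min\{d',b_j/\tau\}\rfloor$. Then $\sum_jd_j\ge\Lambda_1/(2\tau)\ge m\ge d'$. So $k=\lfloor\sum_jd_j/d'\rfloor$ is positive and $d'k\ge\Lambda_1/(4\tau)$.

Form $d'$ groups of $\lfloor m/d'\rfloor$ tasks, and give the remaining tasks no mass. List the indices $j$ in order, repeating each $d_j$ times, and deal the first $d'k$ entries cyclically to the groups. As $d_j\le d'$, every group receives $k$ distinct indices. A task has mass $\tau/k$ at $\sqrt{d'k}\,e_j$ for each index $j$ of its group.

A cell consists of a group $i$ together with one of its indices $j$. Its mass lies between $\tau/(2d'k)$ and $\tau/(d'k)$. The covariance is diagonal, with $j$-th entry at most $d_j\tau\le b_j$. To realize the signs $\sigma_{ij}$, let $T$ map into $\mathbb R^{d'}$ with entry $\sigma_{ij}/\sqrt{d'k}$ for each cell and zeros elsewhere, and let $v_l$ be the coordinate vector of the group of $l$. With $\beta_t=\varepsilon/\tau$ we have $N\pi_t\beta_t^2\le N\varepsilon^2/(d'k\tau)\le204$, so Lemma 14 applies.

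*Case 3: $\Xi=\Lambda_2$.* All tasks are identical. For each $j$ with $\varepsilon\le b_j<\tau$ there is one cell, with input $\sqrt{\Lambda_2/b_j}\,e_j$, mass $\pi_j=b_j^2/\Lambda_2$ and $\beta_j=\varepsilon/b_j$. The covariance is diagonal with entries $b_j$. The signs are realized by the unit vector $\sum_j\sigma_j\sqrt{b_j/\Lambda_2}\,e_j$, viewed as a preprocessor of rank one. We have $\sum_j\pi_j\le\tau$, $\sum_j\pi_j\beta_j=\varepsilon$ and $N\pi_j\beta_j^2=N\varepsilon^2/\Lambda_2\le51$, so Lemma 14 applies.

*Case 4: $\Xi=\Lambda_3$.* Here we spread each example over a random set of directions, in such a way that a test example is unlikely to share a direction with the training sample. Let $j$ range over the indices with $b_j<\varepsilon$, and put

$$\nu_j=b_j/\varepsilon<1,\qquad\omega=\sum_j\nu_j^2=\Lambda_3/\varepsilon .$$

By (7), $\omega\ge\max\{2,N\varepsilon/51\}$. Let $S$ contain each $j$ independently with probability $\nu_j/\omega$, and let $Z=\sum_{j\in S}\nu_j$. Then $EZ=1$ and $EZ^2\le2$. Call $S$ *good* if $Z\ge1/2$ and $\omega|S|\le32\sum_j\nu_j$. By the Paley-Zygmund and Markov inequalities, $S$ is good with probability at least $1/8-1/32=3/32$.

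Fix signs $\sigma_j$. All tasks are identical and are generated as follows. With probability $\pi=\varepsilon/1000$ draw $S$ and an independent uniform label $Y$, and if $S$ is good, emit the input

$$X=2\sqrt\omega\,Y\sum_{j\in S}\sigma_je_j .$$

All other outcomes form the missing mass. The unit vector $w=\omega^{-1/2}\sum_j\sigma_j\nu_je_j$ satisfies $Y\langle X,w\rangle=2Z\ge1$, so $\operatorname{er}^*=0$ after completion.

The covariance is at most $4\pi\big(\sum_j\nu_jQ_{e_j}+Q_w\big)$. Its first eigenvalue is at most $8\pi\le b_1$. By interlacing, its $(i+1)$-th eigenvalue is at most the $i$-th largest of the $b_j$ below $\varepsilon$. This is at most $b_{i+1}$, because $b_1\ge\varepsilon$. So we have defined a partial problem.

The set drawn for a test example meets a set drawn for some training example with probability at most

$$N\pi\sum_j(\nu_j/\omega)^2=N\pi/\omega<1/16 .$$

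Hence with probability at least $\pi/32$ the test example has a good set $S$ which is disjoint from all the training sets. Now let the $\sigma_j$ be independent and uniform. Conditionally on such sets and on the training sample, the signs $(Y\sigma_j)_{j\in S}$ are independent of $Y$, so every prediction is wrong with probability $1/2$. For some $\sigma$ the expected error is therefore at least $\pi/64$.

The squared norms of the inputs in the four cases are $k^2$, $d'k$, $\Lambda_2/b_j$ and $4\omega|S|$. Each is at most $128\sum_jb_j/\varepsilon$. Since also $\|2e_0\|^2\le a_1$, the last assertion of the theorem follows. ■

## 7. An Example

We return to the noise model in section 7 of Maurer (2006). The signals lie in the unit ball of an unknown $d$-dimensional subspace $M$, and we suppose that each task is separable there with margin $\gamma$. The learner observes $s$ times the signal plus $1-s$ times an independent noise vector, uniform on the unit sphere of a $k$-dimensional subspace orthogonal to $M$. The margin shrinks to $s\gamma$, and we write $A=(s\gamma)^{-2}$.

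The standard single-task bound asks for a number of examples proportional to $A$. Maurer's multi-task bound loses its dependence on $s$ as $k$ and $m$ grow, and he lists large $k$ among the conditions which favor multi-task learning.

The covariance of each task, and the total covariance, have $d$ eigenvalues bounded by $1$, another $k$ bounded by $1/k$, and no further nonzero ones. Apply Theorem 1 to *one* task, with $\rho^2=A$ and $L=0$. An error of $c\varepsilon$ is attained as soon as

$$n\ge\frac{d+1}{\varepsilon}+\frac{A^2}{k\,\varepsilon^3}.$$

As $k\to\infty$ this becomes the sample size of a learner who knows $M$. No other tasks are needed, and the only properties of the noise which we used are its orthogonality to $M$ and its covariance.

To see where sharing does help, regard $d\ge2$ and a small $\varepsilon$ as constants and let $A\ge4$. The projection onto $M$ corresponds to $\rho^2=dA$. By Theorems 1 and 2, the minimax number of examples per task under the above bounds on the spectrum is of order

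$$1+\frac1m\min\left\{k,\frac{A^2}{k}\right\}.$$

The gain over $m=1$ is largest near $k=A$, and it is bounded by a constant once $k\ge A^2$. For this spectrum, multi-task learning has a large minimax advantage precisely when $m$ is large and $1\ll k\ll(s\gamma)^{-4}$.

A variant of the example shows that no sharper analysis of support vector machines could give Theorem 1. Let $U\in\mathbb R^2$ equal $(1,1)$ with probability $0.9$ and $(1,-3)$ otherwise. Let $e$ be uniform on $k$ further orthonormal vectors, let $Y$ be a uniform sign, all independent, and put $X=Y(U+\sqrt A\,e)$. The vector $(1,0)$ has margin $1$, and $\sum_{j>2}\lambda_j^2\le4A^2/k$. For $k\ge A^2/\varepsilon^2$ we therefore have $n(\varepsilon)\le c/\varepsilon$, whatever the value of $A$.

Now train a support vector machine without offset, with any box constraint $b\in(0,\infty]$, on $n\le A/1000$ examples. With probability at least $1-10^{-6}$ their noise vectors are distinct. The optimality conditions for the dual variables then read

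$$\alpha_i=\min\Big\{b,\ \frac{(1-\langle w,U_i\rangle)_+}{A}\Big\},\qquad w=\sum_i\alpha_iU_i .$$

The number $\theta=\max_i|\langle w,U_i\rangle|$ satisfies $\theta\le10n(1+\theta)/A$, so $\theta\le1/99$. The $\alpha_i$ thus differ by a factor of at most $100/98$.

By Markov's inequality, with probability at least $3/8$ the point $(1,-3)$ makes up at most a fraction $0.16$ of the sample. It then carries less than $1/6$ of the dual weight, which implies $\langle w,(1,-3)\rangle<0$. All test examples of this kind with a new noise vector are misclassified. So the expected error is at least $1/30$ for all $n\le A/1000$, and $A$ is arbitrary.

## Appendix

**Proof of Theorem 8** We follow Mathiasen, Qian and Zhivotovskiy (2026). Write $\ell_p(g,y)=(1-y_pg_p)/2$, and let $J=\{p:\sigma_p=-1\}$ be a uniformly random subset of $\mathcal I$. Let $g^{J,y}\in\mathcal G$ minimize $\sum_{p\in J}\ell_p(g,y)$, chosen as a function of $J$ and $(y_p)_{p\in J}$ only. Put

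$$w(y,p)=2E\big[1_{\{p\notin J\}}\,\ell_p(g^{J,y},y)\big].$$

If $y$ and $y'$ differ only at $p$, then $w(y,p)+w(y',p)=1$. Since $1_{\{p\notin J\}}=1_{\{p\in J\}}+\sigma_p$, every $S\subseteq\mathcal I$ satisfies

$$\sum_{p\in S}w(y,p)\le2E\sum_{p\in J}\ell_p(g^{J,y},y)+2E\sup_{g\in\mathcal G}\sum_{p\in S}\sigma_p\ell_p(g,y)\le\ell(\mathcal G,y)+\mathcal R_S(\mathcal G).$$

Let $\mathcal U$ be a set of vertices of the cube $\{-1,1\}^{\mathcal I}$, spanning $e(\mathcal U)$ edges. For each $y\in\mathcal U$ take for $S$ the set of directions in which $y$ has a neighbor in $\mathcal U$. The sizes of these sets sum to $2e(\mathcal U)$, so summation over $y$ gives

$$e(\mathcal U)\le\sum_{y\in\mathcal U}\big(\ell(\mathcal G,y)+V_\eta(\mathcal G)\big)+2\eta\,e(\mathcal U).$$

Note that $(1-2\eta)^{-1}\le1+4\eta$. By Hall's theorem every edge of the cube can be assigned to one of its endpoints, so that each $y$ receives at most $\lceil(1+4\eta)(\ell(\mathcal G,y)+V_\eta(\mathcal G))\rceil$ edges. The coordinates other than $p$ determine an edge, and the rule predicts according to the endpoint which did not receive it. Its mistakes on $y$ are exactly the edges assigned to $y$. ■

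**Proof of Lemma 11** For $q=0$ the claim follows from the contraction principle and the comparison of Rademacher and Gaussian averages. Let $q\ge1$ and restrict all vectors to $S$, which does not increase $W(\mathcal F_2)$. Distances are Euclidean. We use four known results.

(a) For $t\ge q$, any $t$ polynomials of degree at most two in $q$ variables have at most $(ct/q)^q$ sign patterns (Warren 1968).

(b) A subset of $[-1,1]^S$ of pseudo-dimension at most $q'\ge1$ can be covered by $(c/t)^{cq'}$ balls of radius $t\sqrt{|S|}$, for $0<t\le1$ (Haussler 1995).

(c) If $|A_0|=1$ and $|A_j|\le2^{2^j}$, then $\mathcal R_S(\mathcal G)\le c\sup_{g\in\mathcal G}\sum_{j\ge0}2^{j/2}\operatorname{dist}(g,A_j)$ (generic chaining, Talagrand 2014).

(d) There are sets $B_j$ with $|B_j|\le2^{2^j}$ and $\sup_{f\in\mathcal F_2}\sum_{j\ge0}2^{j/2}\operatorname{dist}(f,B_j)\le cW(\mathcal F_2)$ (the majorizing measure theorem, Talagrand 2014).

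Fix $b\in\mathbb R^S$. By (a) and the monotonicity of $\psi$, the class $\psi(\mathcal F_1+b)$ has pseudo-dimension at most $cq$. By (b) it has a net of at most $2^{2^j}$ points and of radius

$$r_j=c\sqrt{|S|}\exp\big(-2^j/(cq)\big).$$

Let $A_0=\{0\}$, and let $A_{j+1}$ be the union of these nets over $b\in B_j$. Then $|A_{j+1}|\le2^{2^{j+1}}$. Since $\psi$ has Lipschitz constant $2$, all $f_1\in\mathcal F_1$ and $f_2\in\mathcal F_2$ satisfy

$$\operatorname{dist}\big(\psi(f_1+f_2),A_{j+1}\big)\le2\operatorname{dist}(f_2,B_j)+r_j .$$

The distance to $A_0$ is at most $\sqrt{|S|}$, and $\sum_j2^{j/2}r_j\le c\sqrt{q|S|}$. The lemma now follows from (c) and (d). ■

The main notation is collected below.

| Notation | Meaning | Section |
|---|---|---|
| $\rho,\ d,\ \bar d$ | norm and rank bounds for $T$; $\bar d=\min\{d,m\}$ | 1 |
| $\operatorname{er},\ \operatorname{er}^*$ | average error, best margin error | 1 |
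| $C,\ \lambda_j,\ a_j$ | total covariance, its eigenvalues, $a_j=\rho^2\lambda_j$ | 1 |
| $L,\ \varepsilon,\ \tau$ | noise level, accuracy, their maximum | 1 |
| $\Gamma,\ \Lambda$ | task-specific cost and shared cost | 1 |
| $\mathcal I,\ N$ | index set of the sample and its size $mn$ | 2 |
| $\mathcal F(G)$ | multi-task function class of a Gramian | 2 |
| $\mathcal R_S,\ W,\ V$ | Rademacher width, Gaussian width, penalized width | 4 |
| $u,\ \eta,\ \psi$ | $N\varepsilon$, $\varepsilon/(4\tau)$, clipping function | 4 |
| $K,\ \hat G$ | Gramian of the sample, selected reduction | 4 |
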